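# Fully Dynamic Approximate DBSCAN in High Dimensions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gan and Tao showed that DBSCAN clusters can be maintained under insertions and deletions in polylogarithmic time, once the radius is allowed a relative error $\rho$. Their bound hides a factor exponential in the dimensionality $d$. Faster near neighbor search alone cannot remove this factor, because in high dimensions one update can change the core status of almost every point.

We prove that sublinear update time is nevertheless possible, with only linear dependence on $d$, for every fixed $\rho\in(0,1]$. On at most $n$ points, $\rho$-double-approximate DBSCAN can be maintained in $\tilde O(d\cdot MinPts^2\cdot n^{1-\Omega(\rho^4)})$ time per update. If $MinPts$ may also be relaxed by a factor $1-n^{-\Omega(\rho^6)}$, the time is $\tilde O(d\,n^{1-\Omega(\rho^6)})$ for every $MinPts$. A query takes $\tilde O(n^{0.001})$ time per core point, and $MinPts$ times as long per non-core point. The algorithms are Monte Carlo, the update bounds are expected amortized, and the updates must be independent of the random choices. We also give reductions from clique detection and from subset queries that indicate limits on further improvement.

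**CCS Concepts:** Theory of computation → Data structures and algorithms for data management

**Keywords:** Approximate DBSCAN; Dynamic Clustering; High Dimensions

## 1. INTRODUCTION

DBSCAN [7] calls a point a *core point* if at least $MinPts$ points lie within distance $\epsilon$ of it, and forms clusters by chaining nearby core points. These clusters are hard to maintain under updates. An inserted point can make other points core, and those points can in turn connect clusters far from the insertion.

Gan and Tao [9] solved the problem in constant dimensionality. They introduced the *cluster-group-by* (C-group-by) query, which asks how a given subset of the points is divided among the clusters. They also introduced *$\rho$-double-approximate DBSCAN*, in which distances between $\epsilon$ and $(1+\rho)\epsilon$ may be treated as either near or far. Their update time is polylogarithmic in the data size, but carries a factor $(\sqrt d)^d$. It therefore gives no guarantee for data such as text or image embeddings.

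**The Obstacle in High Dimensions.** Take $n$ orthonormal vectors, with $\epsilon=1$, $MinPts=2$ and $\rho<\sqrt2-1$. All of them are noise. Inserting the origin makes all of them core points of one cluster, and deleting it undoes the change. An algorithm that explicitly stores core statuses or a spanning forest needs $\Omega(n)$ time per update on this input, however fast it searches for neighbors. The question is whether any algorithm can be both polynomial in $d$ and sublinear in $n$ when $\rho$ is small.

**Our Contributions.** We show that it can. Write $k=MinPts$, and fix $\rho\in(0,1]$. Our algorithms are Monte Carlo, assume an oblivious update sequence, and have expected amortized update bounds.

- **Sublinear updates for every $\rho$.** We maintain $\rho$-double-approximate DBSCAN, exactly as defined in [9], in $\tilde O(dk^2n^{1-\alpha})$ time per update, where $\alpha=\Omega(\rho^4)$ (Theorem 1).
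- **Two reductions.** For $\rho\le0.1$ and a suitable constant $k$, combinatorial algorithms need $n^{1-O(\rho^2)}$ time per operation under the combinatorial clique hypothesis (Theorem 2). A truly sublinear algorithm for all $k$, at even one $\rho<2/\sqrt3-1$, would solve orthogonal vectors in truly subquadratic time (Theorem 3).
- **Sublinear updates for every $MinPts$.** The second barrier disappears if $k$ is relaxed by a factor $1-n^{-\gamma}$, where $\gamma=\Omega(\rho^6)$. The update time is then $\tilde O(dn^{1-\gamma})$ for all $k$ (Theorem 4).

These results establish that polynomial savings exist, and are not meant as practical methods. The constants in $\alpha$ and $\gamma$ are tiny, and the space is not near-linear.

| method | update | query, per point | remark | reference |
|---|---|---|---|---|
| double approximation | $\tilde O(1)$ | $\tilde O(1)$ | constant $d$ and $k$ | [9] |
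| grid hashing | $\tilde O(dk)$ | $\tilde O(1)$ | buckets of diameter $\Theta(\epsilon\sqrt d)$ | [17] |
| double approximation | $\tilde O(dk^2n^{1-\Omega(\rho^4)})$ | $\tilde O(kn^{0.001})$ | any $d$ | Theorem 1 |
| triple approximation | $\tilde O(dn^{1-\Omega(\rho^6)})$ | $\tilde O(kn^{0.001})$ | any $d$ and $k$ | Theorem 4 |

*Table 1: Fully dynamic density-based clustering. In the last two rows, the query factor $k$ is paid only for non-core points.*

Sections 2 and 3 give the definitions and earlier work. Section 4 develops the structures shared by our algorithms, and Section 5 handles small $MinPts$. Section 6 presents the reductions and the further relaxation, which Section 7 uses to handle arbitrary $MinPts$. Section 8 concludes.

## 2. PRELIMINARIES

**DBSCAN.** Let $P$ be a collection of points in Euclidean space $\mathbb R^d$. Distinct points may have the same coordinates. Let $B(p,r)$ be the set of points of $P$ within distance $r$ of $p$, including $p$. A point $p$ is core if $|B(p,\epsilon)|\ge k$.

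Join two core points whenever their distance is at most $\epsilon$. The connected components (CCs) of this graph are the *preliminary clusters*. The final clusters are obtained by adding each non-core point to every preliminary cluster that has a core point within distance $\epsilon$ of it. We denote the result by DBSCAN$(\epsilon,k)$.

**Double Approximation [9].** A point must be core if $|B(p,\epsilon)|\ge k$, and must be non-core if $|B(p,(1+\rho)\epsilon)|<k$. Otherwise, either status is legal. When core points are joined and non-core points are assigned, a distance in $(\epsilon,(1+\rho)\epsilon]$ may count as near or far.

**Sandwich Guarantee [8, 9].** Every cluster of DBSCAN$(\epsilon,k)$ is contained in a cluster of any legal result. Every cluster of that result is contained in a cluster of DBSCAN$((1+\rho)\epsilon,k)$.

**Tools.** Besides Hoeffding's inequality, we use two published results.

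- Holm et al. [10] deterministically maintain a spanning forest of a graph on $N$ vertices in $O(\log^2N)$ amortized time per edge insertion or deletion.
- For any fixed $\xi>0$, a random linear map to $O(\log N)$ dimensions preserves all distances among $N$ given points within a factor $1\pm\xi$, with high probability [12].

## 3. PROBLEM DEFINITION AND STATE OF THE ART

**The Problem.** The set $P$ starts empty and undergoes insertions and deletions. It never has more than $n$ points, where $n$ is known and $k\le n$. Given $Q\subseteq P$, a C-group-by query returns the non-empty sets $C\cap Q$ over all clusters $C$. All queries between two consecutive updates must refer to the same legal clustering.

We use the real RAM with the floor function and sampling from Gaussian and uniform distributions. The update sequence is *oblivious*, meaning that it is fixed independently of the algorithm's random choices. The notation $\tilde O$ hides factors polylogarithmic in $n$ and factors depending only on $\rho$. We may assume that $\epsilon=1$ and that $n$ exceeds a constant depending on $\rho$.

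After every $n$ updates, we restart with fresh randomness and reinsert the current points. It thus suffices to consider a *run* of at most $2n$ updates starting from the empty set. A run will fail with probability at most $n^{-10}$. Correctness and expected time bounds refer to runs that do not fail.

**Earlier Clustering Algorithms.** IncDBSCAN [6] may traverse an entire cluster after a deletion. The algorithm of [9] examines a number of grid cells exponential in $d$. Shin et al. [17], building on Esfandiari et al. [5], obtain fast updates from randomly shifted grids. Their buckets have diameter $\Theta(\epsilon\sqrt d)$, and their accuracy guarantee concerns density level sets of random data. The hashing algorithm of Okkels et al. [16] is static, and Mo et al. [15] assume low doubling dimension.

We know of no earlier fully dynamic algorithm with the sandwich guarantee for arbitrarily small $\rho$ and update time $\mathrm{poly}(d)\cdot n^{1-\Omega(1)}$.

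**Earlier Techniques.** The closest technique is due to Chan, Pătraşcu and Roditty [3]. They turn range searching with query time $n^{1-b}$ into geometric connectivity with update time $n^{1-\Theta(b^2)}$. From them we take phases, the division into light and heavy components, the table of pairs that share a light component, and the use of canonical subsets to certify connectivity.

Their savings vanish as $d$ grows. Moreover, their updates switch one vertex at a time, whereas a DBSCAN update can switch $\Theta(n)$ core points. The labels and the two cooperating layers of Section 5, and the groups of Section 7, address this difference.

Our random signatures follow [4, 14]. Kalavas and Psarros [13] study the related static problem of approximate range counting in high dimensions. Their query time is sublinear when sublinearly many points lie at ambiguous distances.

## 4. THE OVERALL FRAMEWORK

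### 4.1 A Typed Graph Approach

We resolve all ambiguous distances in advance, in such a way that adjacency can almost always be predicted from short signatures.

Let $\beta=\rho^2/12800$, and let $\lfloor x\rfloor_2$ be the largest power of two not exceeding $x$. Set $m_1=\lfloor n^{1/4}\rfloor_2$. For a power of two $s$ with $4\le s\le m_1^{\beta/9}$, to be chosen later, set
$$T_1=s^3,\qquad m_2=\lfloor\sqrt s\rfloor_2,\qquad T_2=\lfloor m_2^{\beta/3}\rfloor_2 .$$
Then $T_2=\Theta(s^{\beta/6})$ divides $T_1$. Also $m_i^{-\beta}\le T_i^{-3}$ for $i=1,2$, and $m_2T_2^3\le s$.

Each point receives a *1-type* out of $m_1$ possibilities and a *2-type* out of $m_2$. Certain unordered pairs of $i$-types are *linked*. Given an adjacency relation, two points form an *$i$-exception* if they are adjacent but their $i$-types are not linked, or the reverse.

**LEMMA 1.** *One can randomly choose the types, the links, and a symmetric adjacency relation, all computable in $\tilde O(d)$ time, so that:*

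*(a) Points within distance $1$ are adjacent, and adjacent points are within distance $1+\rho$.*

*(b) Any fixed pair is an $i$-exception with probability $O(T_i^{-3})$. No point forms an exception with itself.*

*(c) At each update, the exceptions between the updated point and $P$ can be listed in $\tilde O(dn/T_2^3)$ expected time. The probability of missing any exception during a run is at most $n^{-10}$.*

The proof is in the appendix. Everything that follows in our algorithms is deterministic.

Let $G$ be the adjacency graph on $P$. For $x\in X\subseteq P$, let $\deg_X(x)$ count the points of $X$ adjacent to $x$, including $x$. Declare $x$ core if $\deg_P(x)\ge k$, and use $G$ both to join core points and to assign non-core points. By (a), this is a legal $\rho$-double-approximate result.

### 4.2 Degrees and Neighbors

**Degree Structure.** The value $\deg_X(x)$ is the number of points of $X$ whose 1-type is linked to that of $x$, plus a correction of $\pm1$ for each 1-exception of $x$ in $X$. We store the first term once per type, and keep the points of each type in a search tree ordered by correction.

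An update costs $\tilde O(m_1)$ time, plus $\tilde O(1)$ per 1-exception. We can read a degree in $\tilde O(1)$ time, and list the points of a given type with degree below $k$ in $\tilde O(1)$ time each. We maintain this structure for $P$. For a set that starts equal to $P$ and then only loses points, we begin with a copy made in $\tilde O(n)$ time.

**Adjacency Structure.** Each 1-type has a complete binary tree of height $\lceil\log_2(2n)\rceil$. Its points occupy the leaves in order of insertion, and leaves are never reused. Nodes are created on demand, so there are $\tilde O(n)$ in total. Each node records how many current points lie below it.

When a point $a$ is inserted, we describe its neighbors in each tree as follows.

- If the type is linked to that of $a$, take the leaves used so far, remove those of the 1-exceptions of $a$, and split each remaining interval into $O(\log n)$ complete subtrees.
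- Otherwise, take the leaves of the 1-exceptions of $a$.

For the root $\nu$ of each such subtree, create an *attachment* $(a,\nu)$, *owned* by $a$. Then give $a$ its leaf. An attachment is discarded as soon as its owner is deleted or no current point lies below its node.

An attachment *represents* the edges from its owner to the points below its node, and *involves* the owner and those points. No later point is placed below its node. Hence every edge of $G$ is represented exactly once. We will use two properties.

- **(A1)** An insertion creates $\tilde O(m_1+n/T_1^3)=\tilde O(n/T_1^3)$ attachments in expectation.
- **(A2)** Let $X$ consist of the current points inserted before some moment. Attachments owned by points of $X$ involve only points of $X$. For $x\in X$, fewer than $\deg_X(x)$ of them involve $x$, and the neighbors of $x$ in $X$ can be listed in $\tilde O(\deg_X(x))$ time.

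The count in (A2) holds because different attachments represent different edges at $x$. To list the neighbors, report the points below the attachments of $x$, and then the owners of attachments at the leaf of $x$ and its ancestors. Each node keeps its attachments in order of creation, so the owners in $X$ come first.

### 4.3 The CC Structure

This structure maintains the CCs of $G[A]$ for a set $A\subseteq P$ of *active* points. A point is inactive when inserted, and is deactivated before it is deleted. Time alternates between *growing stages*, in which $A$ only gains points, and *shrinking stages*, in which it only loses points.

An attachment $(a,\nu)$ is *live* if $a$ is active and some active point lies below $\nu$. A tree node is *covered* if it or one of its ancestors has a live attachment. We maintain a graph $H$ on the points and tree nodes, with the following edges:

- an edge $a\nu$ for each live attachment $(a,\nu)$;
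- an edge from each covered node to each of its children;
- an edge from each active point to its leaf.

**LEMMA 2.** *Two active points are connected in $H$ if and only if they are connected in $G[A]$. During each shrinking stage, we can maintain an explicit CC name for every vertex of $H$, changing each name $O(\log n)$ times.*

*The total time is $\tilde O(1)$ per update and per attachment created, plus $\tilde O(n+I)$ per growing stage. Here $I$ is the number of attachments that involve a point activated in that stage.*

The proof is in the appendix. It also permits $O(n)$ extra vertices in $H$, and extra edges that are inserted in growing stages and deleted in shrinking stages, at $\tilde O(1)$ amortized cost each.

## 5. A FULLY DYNAMIC ALGORITHM FOR SMALL MINPTS

We run two *layers* side by side. Layer 1 has long phases and few exceptions, so it can tabulate the connections made through small components. Layer 2 has few types, so it can summarize a large component briefly. After each update, a small graph combines the two.

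### 5.1 Layers

Layer $i$ divides the updates into *phases* of length $T_i$. Its *old* points $X_i$ are the current points that were present when the phase began. Its *new* points are $Y_i=P\setminus X_i$. Thus $|Y_i|\le T_i$, $X_1\subseteq X_2$ and $Y_2\subseteq Y_1$. The following definitions apply to each layer separately.

**Solid Points.** An old point $x$ is *solid* if $\deg_{X_i}(x)\ge k$, and *fragile* otherwise. Solid points are core, and a fragile point stays fragile until the phase ends. A *component* is a CC of the subgraph induced by the solid points. The layer has its own CC structure, in which the solid points are active. A phase is a shrinking stage, and the change between phases is a growing stage.

**Cells and Labels.** An old point becomes *loose* for the rest of the phase when either of the following happens:

- it forms an $i$-exception with a point inserted during the phase;
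- its $i$-type has fewer than $k$ non-loose old points.

Each loose point is a *cell* by itself. The non-loose old points of an $i$-type, if any, form a *regular cell*, which has at least $k$ points. A new point is adjacent to all the points of a cell or to none. Let $u(c)$ count the new points adjacent to cell $c$.

The *label* of an old point $x$ in cell $c$ is
$$\lambda_i(x)=(c,r),\qquad r=\max\{1,\;k-\deg_{X_i}(x)\}.$$
The label is *on* if $u(c)\ge r$. We consider only labels carried by at least one point, and keep a list of those points. An update can turn a label on or off without touching its points.

**LEMMA 3.** *The label of an old point is on if and only if the point is core and has a new neighbor. In particular, every fragile core point has an on label. All points carrying the same on label belong to one preliminary cluster.*

PROOF. The first two statements follow from $\deg_P(x)=\deg_{X_i}(x)+u(c)$. The last is trivial for a loose point. If the cell is regular, some new point is adjacent to all of it. That point has at least $k$ neighbors, so it is core and connects the core points of the cell. □

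**Pieces and Incidences.** A *piece* is a component or an edge between two fragile points. We store the following *incidences*, with multiplicity:

- $(C,v)$ for each solid point $v$ in component $C$;
- $(C,x)$ for each edge between a point of $C$ and a fragile point $x$;
- $(e,x)$ and $(e,y)$ for each edge $e=xy$ between fragile points.

Each point is the second entry of at most $k$ incidences, so there are at most $nk$ in total. The label of an incidence is the label of its point.

**Tables.** In layer 1, a piece is *light* if it has at most $s$ incidences, and *heavy* otherwise. Heavy pieces are components, and there are at most $nk/s$ of them. We store the non-zero values $\Gamma[\lambda,\lambda']$, which count the pairs of incidences that belong to a common light piece and have labels $\lambda,\lambda'$.

In layer 2, each component stores the distinct labels of its incidences, with their multiplicities.

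### 5.2 The Link Graph

After each update, we determine which labels are on by testing one point of each label against the new points of its layer. We then build a *link graph* from scratch and compute its CCs.

The *primary nodes* are the core points of $Y_1$, the on labels of layer 1, and the heavy components of layer 1. The other nodes are the on labels of layer 2 and the layer-2 components reached by rule L4. The edges are as follows.

- **L1.** Join adjacent core points of $Y_1$.
- **L2.** For $i=1,2$, join each core point of $Y_i$ to every on label of layer $i$ whose points are adjacent to it.
- **L3.** Join on labels $\lambda,\lambda'$ of layer 1 if $\Gamma[\lambda,\lambda']>0$.
- **L4.** For each primary node, pick one of its points $p$. If $p\in X_2$, join the node to $\lambda_2(p)$ if that label is on, and to the layer-2 component of $p$ if $p$ is solid in layer 2.
- **L5.** Join each component reached by L4 to the on labels of its incidences.

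Listing the layer-1 labels of every heavy component could take linear time. Rules L4 and L5 recover the same connections through layer 2.

### 5.3 Query Algorithm

For a core point $q$, define $node(q)$ from layer 1:

- if $q$ is new, it is $q$;
- if $q$ is fragile, it is $\lambda_1(q)$;
- if $q$ is in a heavy component, it is that component;
- if $q$ is in a light component, it is the first on label among the component's incidences, and is undefined if there is none.

**LEMMA 4.** *If $node(q)$ is undefined, the layer-1 component of $q$ is an entire preliminary cluster. Two core points whose nodes are defined belong to the same preliminary cluster if and only if their nodes are connected in the link graph.*

The proof is in the appendix. It gives the cluster id of a core point in $\tilde O(s)$ time. For a non-core point, we list its fewer than $k$ neighbors by (A2) and take the ids of those that are core. Grouping $Q$ by id answers the query.

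### 5.4 Performance Guarantees

The appendix proves the following, with $s=\lfloor m_1^{\beta/9}\rfloor_2$.

**THEOREM 1.** *Fix $\rho\in(0,1]$, and let $\alpha=\beta^2/216=\Omega(\rho^4)$. For every $d$ and $k$, there is a Monte Carlo fully dynamic $\rho$-double-approximate DBSCAN algorithm with expected amortized update time $\tilde O(dk^2n^{1-\alpha})$ on oblivious update sequences. A C-group-by query takes $\tilde O(n^{0.001})$ time per core point of $Q$, and $\tilde O(kn^{0.001})$ time per non-core point.*

## 6. DYNAMIC HARDNESS AND TRIPLE APPROXIMATION

The saving in Theorem 1 shrinks with $\rho$, and disappears for large $k$. Section 6.1 gives a reduction related to each limitation. Section 6.2 introduces a relaxation that avoids the second.

### 6.1 Two Reductions

Several fine-grained hypotheses, including SETH and the unrestricted clique hypothesis, have recently been reported refuted by algebraic algorithms (see [18]). We therefore state our results as reductions, which hold unconditionally. Their general form follows [1, 11].

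A *sandwich algorithm* is any fully dynamic algorithm whose answers, with high probability, come from a clustering with the sandwich guarantee. Suppose that no distance lies in $(\epsilon,(1+\rho)\epsilon]$. The two sides of the sandwich then coincide, so a two-point query decides whether two core points share an exact cluster.

Both constructions below have a distance gap strictly greater than $1+\rho$, and use vectors with constantly many non-zero coordinates. Random projection [12] thus reduces the dimensionality to $O(\log n)$, at $\tilde O(1)$ cost per point, while preserving a sufficient gap.

**THEOREM 2.** *Fix an integer $L\ge2$, a value $0<\rho\le1/\sqrt{50L}$, and $0<\delta\le1-1/L$. Suppose that a sandwich algorithm for $k=L+2$ handles updates and two-point queries in $\mathrm{poly}(d)\cdot n^{1-1/L-\delta}$ amortized time. Then a randomized combinatorial reduction detects a $2L$-clique in an $N$-vertex graph in $\tilde O(N^{2L-L\delta})$ time.*

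PROOF. List the $L$-cliques. If there are fewer than $k$, test all pairs of them. Otherwise, take orthonormal vectors $e$, $e_0$, $e_v$ for each vertex $v$, and $e_S$ for each $L$-clique $S$. Define
$$x_S=L^{-1/2}\sum_{v\in S}e_v+\sqrt5\,e_S,\qquad z_v=\sqrt2(e+e_v),\qquad z_0=\sqrt2(e+e_0),\qquad t=-\sqrt2\,e .$$

Set $\epsilon^2=10-2\sqrt{2/L}\ge8$. The squared distance is $\epsilon^2$ between $x_S$ and $z_v$ when $v\in S$. It is $8$ between $x_S$ and $t$, and $4$ between different $z$-points. All other non-zero squared distances are at least $10$. The gap is $(1-2/\sqrt{50L})^{-1/2}>1+\rho$.

Insert all the $x_S$, the point $t$, and $k$ copies of $z_0$. Then $t$ and every $z$-point present are core. For each $L$-clique $S'$ in turn, use at most $N$ updates to make $z_v$ present exactly when $v$ is a common neighbor of $S'$.

Now $x_S$ is core if and only if all $L$ of its $z$-points are present, that is, if and only if $S\cup S'$ is a $2L$-clique. Furthermore, $z_0$ and $t$ share a cluster if and only if some $x_S$ is core. We perform $O(N^{L+1})$ operations on $n=O(N^L)$ points, which gives the bound. □

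The combinatorial clique hypothesis (see [11]) asserts that algorithms avoiding algebraic techniques such as fast matrix multiplication cannot achieve this running time. For $\rho\le0.1$, take $L=\lfloor1/(50\rho^2)\rfloor$. Under the hypothesis, such algorithms, which include ours, need $n^{1-O(\rho^2)}$ time per operation. In comparison, hashing supports dynamic $(1+\rho)$-approximate near neighbor search in $dn^{1-\Omega(\rho)}$ time [2].

In the *subset query* problem, we are given sets $S_1,\dots,S_N\subseteq\{1,\dots,D\}$. A query $Z$ asks whether some $S_a$ is contained in $Z$.

**THEOREM 3.** *Fix $0<\rho<2/\sqrt3-1$ and $0<\delta\le1$. Suppose that a sandwich algorithm handles updates, and queries on two core points, in $\mathrm{poly}(d)\cdot n^{1-\delta}$ amortized time for every $k$. Then a randomized algorithm answers any fixed sequence of $N$ subset queries online in $\tilde O((ND)^{2-\delta})$ total time.*

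PROOF. Take orthonormal vectors $f_j$, $g_j$ and $e_{a,i}$. For each $a$, list $S_a\cup\{0,D+1\}$ in increasing order as $j_0,j_1,\dots$. Define
$$x_{a,i}=\sqrt2 f_{j_i}+e_{a,i}+e_{a,i+1}+e_{a,i+2}+e_{a,i+3},\qquad b_j^{\pm}=\sqrt2(f_j\pm g_j).$$
The squared distance is $6$ between $x_{a,i}$ and $x_{a,i+1}$, and between $x_{a,i}$ and $b_{j_i}^\pm$. All other non-zero squared distances are at least $8$. With $\epsilon^2=6$, the gap is $2/\sqrt3$.

Set $k=2N+4$. Insert all the $x_{a,i}$, together with $k$ copies each of $b_0^+$ and $b_{D+1}^+$. For $1\le j\le D$, insert $N$ copies each of $b_j^+$ and $b_j^-$. Given $Z$, use at most $D$ updates to keep one additional copy of $b_j^+$ exactly for $j\in Z$.

For $1\le j\le D$, a copy of $b_j^\pm$ has at most $2N+1$ points in its ball, so it is non-core. An interior point $x_{a,i}$ of a path has $2N+3$ points in its ball, plus one if $j_i\in Z$. It is therefore core exactly when $j_i\in Z$. The ends of every path are core, as are $b_0^+$ and $b_{D+1}^+$.

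Hence $b_0^+$ and $b_{D+1}^+$ share a cluster if and only if some path is entirely core, that is, some $S_a\subseteq Z$. There are $O(ND)$ points and $O(ND)$ operations in total. □

Complementing the queries turns subset containment into orthogonality. Such an algorithm would thus solve orthogonal vectors in $\tilde O(N^{2-\delta/2})$ time in dimension up to $N^{\delta/4}$. We know of no algorithm that does so.

### 6.2 Triple Approximation and Sandwich Guarantee

The last reduction depends on distinguishing $k$ neighbors from $k-1$ when $k$ is very large. We define *$(\rho,\delta)$-triple-approximate DBSCAN* by relaxing this distinction:

- $p$ must be core if $|B(p,\epsilon)|\ge k$;
- $p$ must be non-core if $|B(p,(1+\rho)\epsilon)|<(1-\delta)k$.

The rules for joining core points and assigning non-core points are unchanged. If $\delta k<1$, this is the same as double approximation.

Every legal result is sandwiched between DBSCAN$(\epsilon,k)$ and DBSCAN$((1+\rho)\epsilon,\lceil(1-\delta)k\rceil)$. To see this, pass from the first of these three clusterings to the second, or from the second to the third. Core points remain core, and pairs treated as near remain near. Each preliminary cluster therefore stays connected. A point assigned to it is either assigned again, or becomes a core point connected to it.

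## 7. A FULLY DYNAMIC ALGORITHM FOR ARBITRARY MINPTS

Theorem 1 already handles $k\le n^{\alpha/3}$, so assume that $k$ is larger. Set
$$s=\lfloor n^{\alpha/12}\rfloor_2,\qquad W=T_2^{1/3}.$$
Let $\sigma$ be the largest multiple of $T_1$ not exceeding $k/W$. Since $k/W\ge s^3=T_1$, we have $k/(2W)<\sigma\le k/W$.

Divide the updates into *blocks* of length $\sigma$, each preceded by a *checkpoint*. Both layers begin a phase at every checkpoint. An *epoch* consists of $T_2$ blocks. The *elders* $E$ are the current points that were present when the epoch began, and the remaining points are *juniors*.

### 7.1 The Core-Status Structure

We revise the set $K$ of core points only at checkpoints. Even so, switching $n$ points individually at cost $k$ each would be too slow. We will switch most of them in groups. If $k>n/s$, no groups are formed. Otherwise, each checkpoint performs the following steps.

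1. Mark an elder *erratic* if it has formed 2-exceptions with more than $\sigma$ points inserted in this epoch. Then, if a 2-type has fewer than $2k$ unmarked elders, mark those as well. Marks last until the epoch ends.
2. Put each unmarked elder $x$ with $\deg_E(x)<k-8\sigma$ into the *group* $(\tau,j)$, where $\tau$ is its 2-type and $j=\lfloor\deg_E(x)/\sigma\rfloor$.
3. Let $u(\tau)$ count the juniors whose 2-type is linked to $\tau$. The group $(\tau,j)$ is *on* if $j\sigma+u(\tau)\ge k-3\sigma$.

A grouped point belongs to $K$ if its group is on. An ungrouped point belongs to $K$ if its degree in $P$ is at least $k-8\sigma$ at the checkpoint. A point inserted during a block is ungrouped, and takes this test when it is inserted. These decisions stand until the next checkpoint.

**LEMMA 5.** *At all times, $K$ contains every point of degree at least $k$, and every point of $K$ has degree at least $k-9\sigma$. Any two members of an on group have a common neighbor in $K$ that was present at the last checkpoint.*

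PROOF. At a checkpoint, a member $x$ of $(\tau,j)$ satisfies
$$j\sigma+u(\tau)-\sigma\le\deg_P(x)<j\sigma+u(\tau)+2\sigma .$$
Its degree is thus at least $k-4\sigma$ if the group is on, and below $k-\sigma$ otherwise. Degrees change by at most $\sigma$ during a block. This proves the first statement for grouped points, and it is immediate for the others.

Now let $x,y$ belong to an on group $(\tau,j)$. Since $j\sigma<k-8\sigma$, we have $u(\tau)>5\sigma$. Consider these $u(\tau)$ juniors at the checkpoint.

Every unmarked elder of type $\tau$ is non-adjacent to at most $\sigma$ of them. Hence at most $2\sigma$ of them miss more than half of those elders. There are at least $2k$ such elders, so all the other juniors have degree at least $k$ and belong to $K$. At most $2\sigma$ juniors miss $x$ or $y$, and at most $\sigma$ are deleted during the block. At least one junior remains. □

### 7.2 Graph Maintenance

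We run Section 5 on the point set $K$ with threshold $1$. Every old point of $K$ is then solid, and no degrees within $K$ are needed. Each layer only needs the CCs of $G[K\cap X_i]$, which its CC structure supplies as follows.

The adjacency structure still stores all of $P$. The active points are the *ungrouped* points of $K\cap X_i$. For each point $v$ and group $g$, maintain the number $cnt[v,g]$ of members of $g$ adjacent to $v$, counting $v$ itself if it is a member. Add a vertex to $H$ for each on group $g$, and join it to every $v\in K\cap X_i$ with $cnt[v,g]>0$.

Every edge of $G[K\cap X_i]$ with a grouped endpoint now corresponds to a path through a group vertex. Conversely, Lemma 5 shows that all neighbors of a group vertex are connected in $G[K\cap X_i]$. Together with Lemma 2, this proves that $H$ gives the required CCs. During a phase, groups only lose members, so the extra edges are only deleted.

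We thereby obtain the CCs of $G[K]$. A query point outside $K$ has fewer than $k$ neighbors. We list them by (A2), and assign the point to the clusters of those in $K$.

### 7.3 Performance Guarantees

The appendix bounds the cost of these structures and proves our last result.

**THEOREM 4.** *Fix $\rho\in(0,1]$, and let $\gamma=\alpha\beta/250=\Omega(\rho^6)$. For every $d$ and $k$, there is a Monte Carlo fully dynamic $(\rho,n^{-\gamma})$-triple-approximate DBSCAN algorithm with expected amortized update time $\tilde O(dn^{1-\gamma})$ on oblivious update sequences. Its query bounds are those of Theorem 1.*

## 8. CONCLUSIONS

For every fixed accuracy and oblivious updates, density-based clusters can be maintained in expected amortized time linear in the dimensionality and sublinear in the data size. For small $MinPts$, the definition of Gan and Tao suffices. For large $MinPts$, our algorithm additionally uses a vanishing relative error in the threshold.

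For constant $MinPts$, the exponent saving is $\Omega(\rho^4)$, whereas Theorem 2 conditionally limits combinatorial algorithms to $O(\rho^2)$. Closing this gap remains open, as do near-linear space and adaptive updates.

## APPENDIX

### Proof of Lemma 1

**Random Bits.** Let $g(x)=\lfloor\langle w,x\rangle/\pi+b\rfloor\bmod2$, where $w$ is a standard Gaussian vector and $b$ is uniform in $[0,1)$. Given $w$, the probability that $g(x)\ne g(y)$ equals the distance from $z=\langle w,x-y\rangle/\pi$ to the nearest even integer. This function of $z$ has Fourier series $\frac12-\frac4{\pi^2}\sum_{j=1,3,\dots}j^{-2}\cos(\pi jz)$.

Averaging over $w$, points at distance $t$ receive different bits with probability
$$f(t)=\frac12-\frac4{\pi^2}\sum_{j=1,3,\dots}\frac{e^{-j^2t^2/2}}{j^2}.$$
This function is increasing. Since $te^{-t^2/2}\ge2e^{-2}$ on $[1,2]$, the term $j=1$ gives $f(1+\rho)-f(1)\ge8\rho/(\pi^2e^2)>\rho/10$.

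Put $\eta=\rho/40$ and $\theta=f(1)+2\eta$. For a pair of points at distance $t$, write $p=f(t)$. Then $p\le\theta-2\eta$ if $t\le1$, and $p\ge\theta+2\eta$ if $t>1+\rho$.

Consider a signature of $\log_2m$ independent bits, and let $D$ be the fraction on which the pair differs. Since $\beta=\eta^2/8$, Hoeffding's inequality gives
$$\Pr[\,|D-p|\ge\eta/4\,]\le2m^{-\beta}.\tag{1}$$

**Types and Adjacency.** The 1-type of a point is a signature of $\log_2m_1$ bits. Its 2-type is the first $\log_2m_2$ of these bits. Let $D_1,D_2$ be the corresponding fractions for a pair.

- The 2-types are linked if $D_2\le\theta$.
- The 1-types are linked if $D_1<\theta-\eta$, and unlinked if $D_1>\theta+\eta$. Otherwise they are linked exactly when the 2-types are.
- The points are adjacent if $t\le1$, and non-adjacent if $t>1+\rho$. Otherwise they are adjacent exactly when their 1-types are linked.

Statement (a) is immediate. Every type is linked to itself, so no point forms an exception with itself.

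A 1-exception requires $|D_1-p|\ge\eta$. A 2-exception is either a 1-exception or a pair on which the two link relations disagree. Disagreement requires $|D_1-D_2|>\eta$, so one of $D_1,D_2$ differs from $p$ by more than $\eta/2$. Now (1) proves (b).

**Listing Exceptions.** Draw $J=\lceil14\log_2n\rceil$ further independent signatures of $\log_2m_1$ bits, with fractions $D^{(1)},\dots,D^{(J)}$. For each $j$, bucket $P$ by the pair consisting of the 1-type and the $j$-th signature. There are at most $m_1^2\le\sqrt n$ buckets for each $j$.

For an updated point, open every bucket with $|D_1-D^{(j)}|\ge\eta/2$. Also open every 1-type on which the two link relations disagree. Test all opened points directly. By (1), the expected number of tests is $O(Jn\,m_2^{-\beta})$, whatever the distances are. This gives the time bound.

Condition on the types. A 1-exception is missed by signature $j$ only if $|D^{(j)}-p|>\eta/2$. This has probability at most $2m_1^{-\beta}\le1/2$, independently for each $j$. A union bound over the at most $2n^2$ pairs considered in a run gives failure probability at most $n^{-10}$. Every remaining 2-exception lies in an opened 1-type. □

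### Proof of Lemma 2

**Correctness.** An edge between active points is represented by a live attachment. The node of that attachment and all its descendants are covered, so the endpoints are connected in $H$.

Conversely, an uncovered tree node has at most one edge in $H$, so paths between points use only covered nodes. The root $\nu$ of a maximal covered subtree has a live attachment $(a,\nu)$. A point with an edge into this subtree is either an active point below $\nu$, or an active neighbor of such a point. All points below $\nu$ are adjacent to $a$. Thus all points joined to the subtree belong to the CC of $a$ in $G[A]$.

**Maintaining the Edges.** Each node counts the active points below it and its own live attachments. When a point is switched, we inspect the attachments it owns. We also inspect the attachments at each node whose active count moves between $0$ and $1$. No other attachment can change its liveness.

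In a growing stage, an attachment is inspected at most twice, and only if it involves an activated point. An inspection in a shrinking stage is charged to the preceding opposite switch of the same owner or node. If there was none during the attachment's lifetime, it is charged to the attachment's creation.

When a node gains its first live attachment or loses its last, we propagate coverage downward, stopping wherever it is unchanged. Coverage is monotone within a stage, so there are $\tilde O(n)$ coverage changes per stage.

**Maintaining the Names.** Keep $H$ in the structure of [10]. At the end of a growing stage, traverse its spanning forest to name the CCs in $\tilde O(n)$ time.

During a shrinking stage, $H$ only loses edges. When a tree splits, traverse the two parts in lockstep and rename the smaller one. Each vertex is renamed $O(\log n)$ times, for a total of $\tilde O(n)$ time. The $\tilde O(n)$ cost of a shrinking stage is charged to the preceding growing stage. □

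### Proof of Lemma 4

Every node of the link graph stands for core points of one preliminary cluster, by Lemma 3 and the definition of a component. Each of L1–L5 joins nodes of the same preliminary cluster. Hence the link graph creates no false connection.

If a light component has no incidence with an on label, Lemma 3 shows that it has no new neighbor and no fragile core neighbor. It is therefore an entire preliminary cluster.

**Claim.** *Let $(C,x)$ be an incidence of a heavy component, with $\lambda_1(x)$ on. Then $C$ and $\lambda_1(x)$ are connected in the link graph.*

Since $X_1\subseteq X_2$, the set $C$ lies in a layer-2 component $C'$. Rule L4 joins $C$ to $C'$. The point $x$ is core, belongs to $X_2$, and lies in or is adjacent to $C'$. Thus $(C',x)$ is a layer-2 incidence.

If $\lambda_2(x)$ is on, L5 joins it to $C'$. If it is off, Lemma 3 shows that $x$ is solid in layer 2, and hence $x\in C'$.

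Suppose that $x$ is loose in layer 1. Then $x$ is the only point of $\lambda_1(x)$. Rule L4 joins this label to $\lambda_2(x)$ if the latter is on, and to $C'$ otherwise. The claim follows.

Suppose instead that $x$ lies in a regular cell of layer 1. Some $a\in Y_1$ is adjacent to the entire cell. This point is core, and L2 joins it to $\lambda_1(x)$. There are two cases.

- If $a\in Y_2$, then $\lambda_2(x)$ is on by Lemma 3. Rule L2 joins $a$ to this label, which is joined to $C'$.
- If $a\in X_2$, it has at least $k$ neighbors in $X_1\subseteq X_2$. It therefore belongs to a layer-2 component $C''$, to which L4 joins it. Moreover, $(C'',x)$ is an incidence. If $\lambda_2(x)$ is on, L5 joins both $C'$ and $C''$ to it. Otherwise $x$ is solid in layer 2, and $C''=C'$.

This proves the claim.

Now work in layer 1. By the claim for heavy components and by L3 for light ones, the node of a solid point is connected to every on label among its component's incidences. In particular, the node of any old point with an on label is connected to that label.

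It remains to consider two adjacent core points whose nodes are defined.

- If both are new, L1 joins them.
- If exactly one is new, the other has an on label, and L2 applies.
- If both are solid, they have the same node.
- If one is solid and the other fragile, the latter's label is on and occurs among the incidences of the former's component.
- If both are fragile, their edge is a light piece, and L3 applies.

In every case their nodes are connected. Applying this along a path of core points completes the proof. □

### Proof of Theorem 1

Correctness and the query bounds follow from Lemmas 1 and 4, since $s\le n^{0.001}$. We show that the update time is $\tilde O(dk^2n/T_2)$ for every permitted $s$. Costs stated per phase are charged to the preceding phase, as the first phase has no old points. Listing exceptions and maintaining the structures of Section 4.2 are within the bound.

**CC Structures.** When a phase ends, we activate only points that were new or fragile. By (A2), an attachment involving such a point was either created during the phase, or is one of fewer than $nk$ attachments owned by old points that involve fragile points. Lemma 2 and (A1) give $\tilde O(nk/T_i)$ expected amortized time for layer $i$.

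**Labels.** When an old point $a$ is deleted, we examine its old 1-exceptions. We also examine all old points with $\deg_{X_i}<k$ in the 1-types linked to that of $a$. This finds every point that becomes fragile or changes its value $r$.

An examined point is either an exception, or has just had its old degree reduced to a value below $k$. The latter happens fewer than $k$ times per point per phase.

A point becomes loose at most once per phase. Exceptions make $O(n/T_i^2)$ points loose in expectation, and small types account for fewer than $m_ik$ more. Regular cells carry at most $m_ik$ labels. The expected numbers of loose points and of labels are therefore both $O(\ell_i)$, where
$$\ell_i=m_ik+n/T_i^2 .$$

**Incidences and Tables.** We build the incidences at the start of each phase. By (A2), the old neighbors of a fragile point can be listed in $\tilde O(k)$ time, either then or when the point becomes fragile. Each solid point keeps a list of its fragile neighbors.

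Fewer than $nk$ edges between old points have a fragile endpoint at any time during the phase. The incidences of such an edge change when an endpoint becomes fragile, is deleted, or has its component renamed. By Lemma 2, this happens $O(\log n)$ times. The same holds for the incidence of each solid point with its own component.

Each point also changes label at most $k$ times, affecting at most $k$ incidences each time. In total, a phase makes $\tilde O(nk^2)$ incidence changes, including the initial construction.

In layer 2, each change costs $\tilde O(1)$. In layer 1, we withdraw the contribution of an affected piece to $\Gamma$ if it was light, and add its new contribution if it is now light. This costs $\tilde O(s^2)$. The amortized time is
$$\tilde O\big(nk^2/T_2+nk^2s^2/T_1\big)=\tilde O(nk^2/T_2).$$

**The Link Graph.** All the following bounds are in expectation.

- Finding the on labels and applying L1 and L2 take $\tilde O(d(T_1^2+T_1\ell_1+T_2\ell_2))$ time.
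- Rule L3 scans $\Gamma$. At most $(m_1k)^2$ entries have two labels of regular cells. A loose point has at most $k$ incidences, and so contributes $O(ks)$ entries. The total is $O(m_1^2k^2+ks\ell_1)$.
- There are $O(T_1+\ell_1+nk/s)=O(nk/s)$ primary nodes, which bounds the work of L4.
- Rule L5 scans each reached component once. Each has at most $m_2k$ labels of regular cells. Labels of loose points occur $O(k\ell_2)$ times over all components. The total is $O(nk^2m_2/s+k\ell_2)$.

Since $m_1\le n^{1/4}$ and $s/m_2\ge T_2$, every term is $\tilde O(dk^2n/T_2)$. For $s=\lfloor m_1^{\beta/9}\rfloor_2$, we have $T_2=\Theta(n^{\beta^2/216})$. □

### Proof of Theorem 4

If $k\le n^{\alpha/3}$, apply Theorem 1. Otherwise, $W=\Theta(n^{\alpha\beta/216})$, so $9\sigma\le9k/W\le kn^{-\gamma}$ for large $n$. Lemmas 1 and 5 and Section 7.2 show that the result is legal. Queries are answered as before.

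By the proof of Theorem 1 with threshold $1$, everything except the groups, the counters $cnt$ and the CC structures costs $\tilde O(dn/T_2)$ per update. We bound the rest by $\tilde O(n/W)$. At a checkpoint, we first perform the deactivations and remove the extra edges of $H$. We then perform the activations and insert the new extra edges as one growing stage.

**The Case $k>n/s$.** There are no groups. At a phase boundary inside a block, only points inserted during that phase are activated. All attachments involving them were created during the phase.

At a checkpoint, bound $I$ in Lemma 2 by all attachments of the run. By (A1), there are $\tilde O(n^2/s^9)$ in expectation. Since $\sigma>n/(2s^2)$, the amortized cost is $\tilde O(n/s^7)$, in addition to $\tilde O(n)$ per phase.

From now on, assume $k\le n/s$. There are $\Lambda=O(m_2W)$ groups. An epoch has $O(\sigma n/T_2^2)$ 2-exceptions in expectation. The expected number of erratic elders is therefore
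$$O(n/T_2^2+km_2)=O(n/T_2^2).$$

**Groups and Extra Edges.** We keep degree structures for $P$ and $E$, and count the exceptions of each elder as points are inserted. At a checkpoint, determining the groups and rebuilding their edges in $H$ takes $\tilde O(n\Lambda)$ time. Since $\sigma\ge s^3$, this is $\tilde O(n/s)$ per update. A point that becomes old between checkpoints adds at most $\Lambda$ edges per layer.

**Counters of Elders.** The counters are reset at the start of an epoch. When a point enters, leaves or changes its group, we list its fewer than $k$ elder neighbors by (A2) and adjust their counters.

The value $\deg_E$ only decreases during an epoch, and erratic marks are never removed. Each point therefore moves $O(W)$ times. The cost is $\tilde O(nWk)$ per $T_2\sigma$ updates, or $\tilde O(nW^2/T_2)=\tilde O(n/W)$ per update.

**Counters of Juniors.** The counters of a junior are computed at its insertion and recomputed at each checkpoint. They are determined by the group sizes and by the junior's 2-exceptions with elders, all of which were listed at its insertion. The expected cost per junior is $\tilde O(T_2(\Lambda+n/T_2^3))=\tilde O(n/T_2^2)$.

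When a grouped point is deleted, we adjust the counters of all its neighbors. There are fewer than $k+T_2\sigma=O(n/T_2)$ of them.

**Activations.** It remains to bound $I$ in Lemma 2. At an epoch boundary, the terms elder and junior refer to the epoch that is ending. Phase boundaries inside a block are handled as in the case $k>n/s$.

An attachment owned by a junior is counted at no more than $T_2$ checkpoints. By (A1), these attachments cost $\tilde O(T_2n/T_1^3)$ per update.

Attachments owned by elders involve only elders. An inactive elder has $\deg_E<k-8\sigma$, whether it is grouped or failed the degree test. By (A2), fewer than $k$ of these attachments involve it. Activations at an epoch boundary therefore cost $\tilde O(nk)$, which is $\tilde O(nW/T_2)$ per update.

At any other checkpoint, an activated elder is ungrouped although $\deg_E<k-8\sigma$. It must be erratic. These activations cost $\tilde O(kn/T_2^2)$ per checkpoint in expectation, or $\tilde O(nW/T_2^2)$ per update.

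The total is $\tilde O(dn/W)$, which is $\tilde O(dn^{1-\gamma})$. □
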